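# Provable Robustness of Adam under Non-uniform Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed $\beta_2$, randomly reshuffled Adam (RR Adam) can miss the stationary points of its training loss even when the learning rate diminishes. This is usually regarded as a defect. We prove that it makes Adam a robust statistical estimator. Consider $n$ nonconvex $(L_0,L_1)$-smooth sample losses whose gradient noise has only a finite variance and satisfies a non-degeneracy condition. Let an adversary corrupt a fraction $\alpha$ of them. Then unmodified Adam drives the gradient of the *clean population* loss down to $\tilde{\mathcal O}(\sigma\sqrt\alpha+\sigma\sqrt{(d+\log(1/\delta))/n})$ with confidence $1-\delta$, where $\sigma$ is the noise level. In fixed dimension this is minimax optimal up to logarithms. For mean estimation, Adam's limit points attain the optimal deviation rate under any finite moment of order $p\in(1,2]$, without knowledge of $p$ or $\sigma$. Finally, we give one problem on which Adam has error $e^{-\Omega(1/\alpha)}$, while clipped SGD has error $\Omega(\alpha)$ for every threshold and every initial learning rate.

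## 1 Introduction

A model is usually trained by running an optimizer for many epochs on

$$\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d. \tag{1}$$

The quantity of real interest is the population loss $F$ from which the $f_i$ were drawn. If the data are heavy-tailed or partly corrupted, an exact solution of (1) can be very poor for $F$.

Wang et al. [1] analyzed RR Adam on (1) under the $(L_0,L_1)$-smooth condition. They proved convergence to a neighborhood of the stationary points and argued that the neighborhood is intrinsic. They suggested that it does little harm, since learning does not call for exact solutions of (1). They also left unresolved how much Adam gains over clipped SGD.

We show that the neighborhood is useful, and that it yields an advantage over clipping. Put $b=1-\beta_2$. One gradient, however large, moves a coordinate by at most $2\eta/\sqrt b$. A gradient $R$ times larger than usual inflates the denominator for only about $(\log R)/b$ steps. Adam therefore behaves as if it discarded the most extreme fraction $b$ of the data in each coordinate, at a scale it finds by itself. This needs a memory $1/b$ shorter than an epoch, whereas the threshold in [1] makes it longer.

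**Our Contribution.**

- We prove that RR Adam tolerates heavy tails and adversarial corruption in nonconvex learning, with a nearly optimal error in fixed dimension (Theorems 4.1 and 6.2). The size of the corruption enters only through a logarithm.
- We prove that the limit points of RR Adam on the squared loss are sub-Gaussian estimators of the mean, and that they adapt to infinite variance (Theorem 4.3).
- We separate Adam exponentially from SGD with any constant clipping threshold, on a problem fixed before tuning (Theorem 6.1).

To our knowledge, these are the first guarantees of this kind for unmodified Adam.

**Organization.** Sections 2 and 3 give the background and the setting. Section 4 states the main results and Section 5 outlines the argument. Section 6 contains the lower bounds, and Sections 7 and 8 discuss the results. Complete proofs are in the appendices.

## 2 Related works

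**Convergence analysis for Adam.** Reddi et al. [3] showed that Adam [2] can fail to converge. Zhang et al. [4] proved convergence to a neighborhood once $\beta_2$ exceeds a threshold that increases with $n$. The analysis in [1] covers the $(L_0,L_1)$-smooth condition of [5]. Dereich and Jentzen [6] describe Adam's limits as zeros of a vector field other than the gradient. These works measure Adam against the objective that supplies its gradients.

**Adam under heavy tails.** The analogy between Adam and coordinate-wise clipping is due to [7]. Recent rigorous results assume a fresh unbiased gradient at every step. With memory as long as the run, Adam has polynomial dependence on $1/\delta$ [8] and suboptimal rates under infinite variance [9], although its tails improve on those of SGD [10]. Adam with a randomized learning rate is treated in [11]. Kim [12] quantifies how a stored outlier slows Adam down. We instead reuse one finite, corrupted sample, so its errors never average out.

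**Robust estimation and learning.** Sub-Gaussian mean estimation under finite variance is developed in [13, 14]. Robust gradient methods place a purpose-built estimator inside gradient descent [15, 16], and TAdam [17] alters Adam to resist outliers. Rates of the form we obtain are familiar from this literature. Our finding is that Adam attains them as it stands.

Our proofs borrow Catoni's logarithmic moment bound [13], the covering argument used in [15], the logarithmic telescoping of [18], and the swap coupling of [19].

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $b=1-\beta_2$. Throughout, $\beta_1\in[0,1)$ and $0<b\le\min\{1-\beta_1,1/2\}$. The constants $C$ (large) and $c$ (small) depend only on $\beta_1$ and may change from line to line.

Let $P$ be a distribution over differentiable functions $f$. We assume that $F=\mathbb E f$ is bounded below and that $\nabla F=\mathbb E\nabla f$. In the *statistical setting*, $f_1,\dots,f_n$ are i.i.d. from $P$. In the *finite-sum setting*, they are given and $P$ is uniform on them.

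**Corruption.** After seeing $f_1,\dots,f_n$, an adversary picks $B\subset[n]$ with $|B|\le\alpha n$. At each visit to an index in $B$, it supplies any vector with $\|g\|_\infty\le G$, which may depend on the run so far. We put
$$\hat G=Ge^{-b/(64\alpha)},\qquad \hat G=0\text{ if }\alpha=0 .$$

**Pseudocode.** We study the algorithm of [1], started from $w_1$ with $m=v=0$. In epoch $k$, set $\eta_k=\eta_1/\sqrt k$ and draw a fresh uniform permutation of $[n]$. For each index $i$ in that order, let $g=\nabla f_i(w)$, or the adversary's vector if $i\in B$, and update coordinate-wise:
$$m\leftarrow\beta_1m+(1-\beta_1)g,\qquad v\leftarrow\beta_2v+bg^2,\qquad w\leftarrow w-\eta_k\frac{m}{\sqrt v+\xi}.$$
Here $\xi\ge0$ and $0/0=0$. The iterate at the start of epoch $k$ is $w_k$.

**Assumptions.** Let $S_l(w)=(\mathbb E|\partial_lf(w)|^2)^{1/2}$, $S(w)=\sum_lS_l(w)$ and $A_l(w)=\mathbb E|\partial_lf(w)|$.

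**Assumption 3.1** ($(L_0,L_1)$-smoothness). There are $L_0>0$ and $L_1\ge0$ such that, for almost every $f$ and all $\|x-y\|\le1/L_1$,
$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\| .$$

**Assumption 3.2** (Affine noise). There are $\sigma\ge0$ and $D\ge1$ with $S(w)\le\sigma+D\|\nabla F(w)\|_1$ for all $w$.

The condition $\mathbb E\|\nabla f\|^2\le D_0+D_1\|\nabla F\|^2$ of [1] implies this with $\sigma=\sqrt{dD_0}$ and $D=\max\{1,\sqrt{dD_1}\}$. Coordinate variances bounded by $\sigma_l^2$ give $\sigma=\sum_l\sigma_l$ and $D=1$.

**Assumption 3.3** (Non-degeneracy). There is $\kappa\in(0,1]$ with $A_l(w)+\xi\ge\kappa S_l(w)$ for all $l$ and $w$.

This is a small-ball condition in the spirit of [20]. It requires no moment beyond the second. For least squares with Gaussian features and independent centered noise $\varepsilon$, it holds with $\kappa$ of order $\mathbb E|\varepsilon|/(\mathbb E\varepsilon^2)^{1/2}$.

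## 4 Adam Is Robust under the $(L_0,L_1)$-smooth Condition

Let $\Delta=F(w_1)-\inf F$ and $L=L_0+L_1\sigma$. Draw $K\in[T]$ with probability proportional to $\eta_K$. The expectation below is over $K$ and the shuffles, with the sample held fixed.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold and put $\rho=\sqrt b/\kappa$. Suppose that*
$$b\ge32\alpha,\qquad nb\ge C\log(2n),\qquad D\rho\le c,\qquad \eta_1\le\frac{cb^2}{nd^{3/2}DL_1}.$$
*In the finite-sum setting, for every adversary and every $T$,*
$$\mathbb E\|\nabla F(w_K)\|_1\le C\rho(\sigma+d\xi)+\frac{Cd}{\rho}\,Ge^{-b/(64\alpha)}+\mathcal E_T, \tag{2}$$
*where*
$$\mathcal E_T=\frac{C}{\rho\sqrt T}\Big(\frac{\Delta}{n\eta_1}+n\eta_1(d/b)^{3/2}L\log(2T)\Big).$$
*In the statistical setting, suppose also that $nb\ge C(d\log(2T)+\log(1/\delta))$. Then, with probability at least $1-\delta$ over the sample, (2) holds for every adversary.*

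**Corollary 4.2.** *Suppose that the following choices of $b$ satisfy the hypotheses of Theorem 4.1.*

*(i) If $\sigma>0$, take $b=C\alpha\log(e+\frac{dG}{\alpha\sigma})+\frac Cn\big(d\log(2T)+\log\frac n\delta\big)$. Then, with probability at least $1-\delta$,*
$$\mathbb E\|\nabla F(w_K)\|_1\le\frac{C(\sigma+d\xi)}{\kappa}\left(\sqrt{\alpha\log\Big(e+\frac{dG}{\alpha\sigma}\Big)}+\sqrt{\frac{d\log(2T)+\log(n/\delta)}{n}}\right)+\mathcal E_T .$$

*(ii) If $\sigma=\xi=0$, take $b=c\kappa^2/D^2$. Then the bound (2) is at most $CdDG\,e^{-c\kappa^2/(D^2\alpha)}+\mathcal E_T$.*

Both parts follow by substitution. In (i) we use $d\hat G\le\alpha\sigma\le\rho^2\sigma$.

**Explanation for Theorem 4.1.** The left side of (2) concerns the clean loss, which Adam never observes. The first term on the right is the familiar neighborhood, and it shrinks as $\beta_2\to1$. The second is the influence of the corrupted data, and it grows as $\beta_2\to1$. The third becomes negligible after polynomially many epochs.

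The clean gradients need not be bounded, $\xi$ may be zero, and $\eta_1$ does not depend on the initial gradient. Reusing the sample for $T$ epochs costs only a logarithm of $T$.

**On the range of hyperparameters.** The stability requirement $D\rho\le c$ does not involve $n$. The other requirements on $b$ keep $\beta_2$ away from $1$. Theorem 6.2(b) shows that robustness needs such a restriction.

**On the limit points.** For mean estimation we can follow the iterates themselves. Assumption 3.3 and the restriction on $\eta_1$ are then unnecessary.

**Theorem 4.3.** *Let $z_1,\dots,z_n$ be i.i.d. real variables with mean $\mu$ and $\mathbb E|z_i-\mu|^p\le\sigma^p$, where $p\in(1,2]$ and $\sigma>0$. Replace at most $\alpha n$ of them by arbitrary values in $[\mu-G,\mu+G]$. Run RR Adam on the losses $\frac12(w-z_i)^2$ with any $w_1$ and $\eta_1>0$. Suppose that*
$$\max\{32\alpha,\ 64\log(5/\delta)/n\}\le b\le c .$$
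*Then, with probability at least $1-\delta$ over the sample, for every replacement and almost surely over the shuffles,*
$$\limsup_{k\to\infty}|w_k-\mu|\le C\big(\sigma b^{1-1/p}+bGe^{-b/(64\alpha)}+\xi\sqrt b\big).$$

Take $\alpha=\xi=0$ and $b=64\log(5/\delta)/n$. The error is then at most $C\sigma(\log(5/\delta)/n)^{1-1/p}$, which is the optimal order [14]. This choice of $b$ uses neither $p$ nor $\sigma$. In contrast, any optimizer that solves (1) exactly returns the sample mean, whose worst-case error for $p=2$ is of order $\sigma/\sqrt{n\delta}$ [13].

## 5 Proof sketch

Fix a coordinate. Let $s$ be the scale of its clean gradients, and call a sample an outlier if it is corrupted or its gradient exceeds $\tau=s/\sqrt b$.

**Stage I: Outliers cannot stall Adam.** The empirical second moment may be huge, so we work with logarithms. With probability $1-e^{-\Omega(nb)}$, the gradients of an epoch satisfy $\sum_t\log(1+g_t^2/\tau^2)\le nb/8$. The potential $\log(1+v_t/s^2)$ gains at most this much per epoch. It loses about $b$ at each step where $v_t\gg s^2$. Hence $v_t=\mathcal O(s^2)$ for a constant fraction of the steps.

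**Stage II: Adam follows a trimmed mean.** There are $\mathcal O(nb)$ outliers, each with total influence $\mathcal O(1/\sqrt b)$. The remaining gradients are correlated with the denominator, both directly and through the momentum. We bound this correlation by $\tau$ times the total variation of the reciprocal denominator. That variation is small because the reciprocal grows by a factor of at most $1+b$ per step. So the expected update is a positive multiple of $\partial_lF$, up to an error $\mathcal O(\rho)$ per step.

**Stage III: Reusing the sample.** Because updates are bounded, $w_k$ lies within $2k$ epoch-lengths of $w_1$ in each coordinate. A grid of $(5k)^d$ points therefore covers every possible iterate at the resolution we need. The $(L_0,L_1)$-smooth condition transfers the estimates from the grid to the iterates.

## 6 Comparison Between Adam and Clipped SGD

Clipped SGD with threshold $\theta\in(0,\infty]$ uses the same shuffling and schedule, with the update $w\leftarrow w-\eta_k\min\{1,\theta/\|g\|\}g$. Following [1], we fix the problem before the method is tuned.

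**Theorem 6.1.** *Let $0<\alpha\le c$ and $n\ge C$, with $n/4$ and $\alpha n$ integers. There are a one-dimensional finite sum, an initial point and an adversary, with $(L_0,L_1,\sigma,D,\kappa,G)=(7,0,0,4,\frac12,1)$, such that:*

*(a) RR Adam with $\xi=0$, a value of $\beta_2$ depending only on $\beta_1$, and any $\eta_1>0$ satisfies $\limsup_T\mathbb E|F'(w_K)|\le Ce^{-c/\alpha}$.*

*(b) Clipped SGD with any $\theta\in(0,\infty]$ and any $\eta_1>0$ satisfies $\liminf_T\mathbb E|F'(w_K)|\ge\alpha/8$.*

A small threshold distorts the clean gradients far from the solution, a failure known from [21]. A large threshold lets the corrupted gradients through near the solution. Adam avoids both because its implicit threshold follows the local scale.

The next result shows how far Theorem 4.1 could be improved. Multiplying all losses by a constant rescales $\sigma$, $G$ and the errors.

**Theorem 6.2.** *(a) Consider the statistical setting with $d=1$ and $(L_0,L_1,\sigma,D,\kappa,G)=(1,0,1,1,\frac16,\frac32)$. For any algorithm with output $\hat w$, some instance has $\mathbb E|F'(\hat w)|\ge\sqrt\alpha/3$ with probability at least $1/4$. For $e^{-n}\le\delta<1$, some uncorrupted instance has $\mathbb E|F'(\hat w)|\ge\frac13\sqrt{\log(1/\delta)/n}$ with probability at least $\delta/2$.*

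*(b) There is a noiseless one-dimensional finite sum with one corrupted index ($\alpha=1/n$, $G=1$) on which Adam with $\xi=0$ satisfies*
$$\liminf_k|F'(w_k)|\ge cn^{-3/2}e^{-2b/\alpha}$$
*for every $b$, every $\eta_1$ and all orders.*

Part (a) matches Corollary 4.2(i) up to logarithms when $d$ and $\kappa$ are fixed. Part (b) shows that the exponential term in (2) cannot be removed. When $nb\le1$, one bad sample causes an error proportional to its size.

## 7 Discussion

**The neighborhood is the price of robustness.** In Theorem 4.3, let $\alpha n$ observations equal $G$ and the rest equal $0$. If these are corrupted data, the right answer is $0$. If they form a clean finite sum, the right answer is $\alpha G$. No algorithm can be close to both. With $\xi=0$ and $b/\alpha$ large, Adam chooses $0$. The counterexample in [3] has this shape, with one large component opposing many small ones.

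**Insights for practitioners.** Raising $\beta_2$ improves the fit to (1) and weakens the protection against bad data. Our bounds suggest keeping $1-\beta_2$ somewhat above the larger of $1/n$ and the fraction of unreliable samples.

**Limitations.** The constants are not optimized, and $\mathcal E_T$ contains polynomial factors of $n$ and $d$. The shuffles must be random. We do not show that the factor $d$ in the sampling error is necessary, and Euclidean guarantees under covariance bounds [16] can have better dimension dependence. Without Assumption 3.3 we obtain only $\rho=b^{1/4}$, under a weak bound on the gradient scale (Remark B.6). Theorem 6.1 does not cover clipping thresholds that change during the run.

## 8 Conclusions and Future directions

The gap between Adam's limit and the empirical solution protects Adam from outliers, and $1-\beta_2$ acts as a trimming level. It would be useful to know whether a rotation-invariant version of Adam attains dimension-free corruption error, and whether $\beta_1$ close to $1$ changes the trade-off in (2).

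## Appendix A. Proofs of Theorems 6.1 and 6.2

Let $\varphi(w)=\max\{-1,\min\{1,w\}\}$.

**Lemma A.1.** *Suppose that $\omega_{k+1}-\omega_k\to0$. Suppose also that, for some $a>0$ and all large $k$, $|\omega_k|\le r$ implies $\omega_{k+1}-\omega_k\ge a\eta_k$. Then $\liminf|\omega_k|\ge r$.*

*Proof.* If the sequence visits $[-r,r]$ at a large time, it increases until it exceeds $r$, because $\sum\eta_k=\infty$. After that it can decrease only from above $r$, so it stays above $r-o(1)$. ∎

*Proof of Theorem 6.1.* Let $f_i'=7\varphi$ for $n/4$ indices and $f_i'=-\varphi$ for the others. Then $F'=\varphi$, $S=\sqrt{13}|\varphi|$ and $A_1=\frac52|\varphi|$, so the assumptions hold with the stated constants. The adversary takes $\alpha n$ indices of the second kind and always supplies $-1$. Let $w_1=1$. Part (a) is Corollary 4.2(ii).

For (b), first let $\theta\le1$. While $w\ge1$, each epoch has $3n/4$ upward and $n/4$ downward steps, all of length $\eta_k\theta$. By the ballot theorem, with probability at least $1/2$ the first epoch never goes below $1$, and it then ends at $1+n\eta_1\theta/2$. Each later epoch retreats by at most $n\eta_1\theta/4$ and ends above its starting point. On this event $F'(w_k)=1$ for all $k$.

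Now let $\theta>1$. Every step has length at most $7\eta_k$. If $|w_k|\le\alpha/4$ and $k$ is large, nothing is clipped in epoch $k$, and
$$w_{k+1}-w_k=n\eta_k\big(\alpha-(1+\alpha)w_k\big)+\mathcal O(\eta_k^2)\ge n\eta_k\alpha/4 .$$
Lemma A.1 gives $\liminf|F'(w_k)|\ge\alpha/4$. Fatou's lemma completes both cases. ∎

*Proof of Theorem 6.2.* (a) Fix $q\le1/2$ and a sign $\iota$. Let $f'=\varphi-z$, where $z=\iota/(2\sqrt q)$ with probability $q$ (a spike) and $z$ is otherwise uniform on $\{\pm\frac12\}$. Then $F$ is bounded below and $S\le1+|F'|$. Also $S\le3\max\{|\varphi|,\frac12\}\le6A_1$.

The two versions of $F'$ differ by $\sqrt q$ everywhere. Thus any output has expected error at least $\sqrt q/2$ for one of the signs.

For $q=\alpha/2$, there are at most $\alpha n$ spikes with probability at least $1/2$. The adversary then replaces them by independent uniform values in $\{\pm\frac12\}$. For $q=\log(1/\delta)/(2n)$, there is no spike with probability $(1-q)^n\ge\delta$. On either event the observed data have the same law for both signs. Hence one sign has error at least $\sqrt q/2$ with conditional probability at least $1/2$.

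(b) Let $f_i'=\varphi$ for all $i$, and let one index always supply $-1$. Then $v\le1$. During epoch $k$ we also have $v\ge b\sum_{j=2}^{k}\beta_2^{jn}$, which is at least $e^{-4nb}/(4n)$ for large $k$.

Let $\eta(t)$ be the learning rate at step $t$. The total weight of the gradient $g_j$ is $W_j=(1-\beta_1)\sum_{t\ge j}\beta_1^{t-j}\eta(t)/\sqrt{v_t}$. For $j$ in a late epoch $k$,
$$(1-\beta_1)\eta_k\le W_j\le2\sqrt n\,e^{2nb}\eta_k .$$
Put $\omega_k=w_1-\sum g_jW_j$, summed over the steps before epoch $k$. Then $\omega_k-w_k=\mathcal O(\eta_k)$, and
$$\omega_{k+1}-\omega_k\ge\eta_k\big[1-\beta_1-2n^{3/2}e^{2nb}(|\omega_k|+o(1))\big].$$
Apply Lemma A.1 with $r=(1-\beta_1)e^{-2nb}/(4n^{3/2})$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Auxiliary lemmas

The first three lemmas concern one coordinate and an arbitrary gradient sequence $g_t$. Time $0$ may be any step of the run. Put $h_t=1/(\sqrt{v_t}+\xi)$, with $0\cdot\infty=0$. We use $\beta_2\ge e^{-2b}$ and $\beta_2^{-1/2}\le1+b$.

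**Lemma B.1** (Bounded influence).

*(i) $h_t\le(1+b)h_{t-1}$.*

*(ii) $|m_t|h_t\le2/\sqrt b$, and $(1-\beta_1)\sum_{t\ge j}\beta_1^{t-j}|g_j|h_t\le2/\sqrt b$.*

*(iii) If $nb\ge1$ and $v_0+\xi^2>0$, then $\sum_{t=1}^n(m_th_t)^2\le Cn+\frac Cb\log\big(1+\frac{v_n}{v_0+\xi^2}\big)$.*

*Proof.* For $t\ge j$ we have $v_t\ge\beta_2^{t-j}v_j$. This gives (i). Since $\beta_2\ge\beta_1$, it also gives
$$\beta_1^{t-j}h_t\le\beta_1^{(t-j)/2}h_j. \tag{3}$$
Now (ii) follows from $|g_j|h_j\le b^{-1/2}$ and $(1-\beta_1)\sum_{j\ge0}\beta_1^{j/2}\le2$.

For (iii), let $\tilde v_t=v_t+\xi^2$. Then
$$b(g_th_t)^2\le1-\frac{\beta_2\tilde v_{t-1}}{\tilde v_t}\le\log\frac{\tilde v_t}{\tilde v_{t-1}}+2b,$$
and the logarithms telescope. By (3), (ii) and Young's convolution inequality, $\sum(m_th_t)^2\le C/b+C\sum(g_th_t)^2$. ∎

**Lemma B.2** (Decoupling). *Let $p_t=\min\{h_t,1/\lambda\}$ with $\lambda\ge0$, and suppose that $p_t\le p_*$ for $0\le t\le N$. Let $O\subset[N]$, and let $|u_t|\le\tau$ with $u_t=0$ on $O$. Then*
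$$\Big|\sum_{t=1}^N(m_tp_t-u_tp_{t-1})\Big|\le\frac{C(1+|O|)}{\sqrt b}+p_*\sum_{t\notin O}|g_t-u_t|+C\tau\Big(p_*+b\sum_{t=1}^Np_{t-1}\Big).$$

*Proof.* Put $q_j=(1-\beta_1)\sum_{t=j}^N\beta_1^{t-j}p_t\le p_*$. Then
$$\sum_tm_tp_t=\sum_t\beta_1^tm_0p_t+\sum_jg_jq_j .$$
By (3) and Lemma B.1(ii), the first sum and each term with $j\in O$ have size at most $C/\sqrt b$. Replacing $g_j$ by $u_j$ outside $O$ costs the second term of the claim.

It remains to replace $q_j$ by $p_{j-1}$. We have
$$|q_j-p_{j-1}|\le\sum_{t=j}^N\beta_1^{t-j}|p_t-p_{t-1}|+\beta_1^{N-j+1}p_* .$$
Since $p_t-p_{t-1}\le bp_{t-1}$, the total variation of $p$ is at most $p_*+2b\sum p_{t-1}$. Summing over $j$ proves the claim. ∎

**Lemma B.3** (Forgetting). *Let $s>0$, $y_t=v_t/s^2$ and $\Lambda=\sum_{t=1}^N\log(1+bg_t^2/s^2)$. Then $1+y_N\le(1+e^{-Nb}y_0)e^\Lambda$, and*
$$\sum_{t=0}^{N-1}\min\Big\{h_t,\frac1{s+\xi}\Big\}\ge\frac1{s+\xi}\Big(N-\frac{\log(1+y_0)+\Lambda}{b}\Big).$$

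*Proof.* The first claim follows from $y_N\le e^{-Nb}y_0+\sum_tbg_t^2/s^2$. For the second, concavity of the logarithm gives
$$\log(1+y_t)\le\log(1+y_{t-1})-\frac{by_{t-1}}{1+y_{t-1}}+\log\Big(1+\frac{bg_t^2}{s^2}\Big).$$
Summing yields $\sum_{t=0}^{N-1}(1+y_t)^{-1}\ge N-(\log(1+y_0)+\Lambda)/b$. Finally, $\sqrt{v_t}+\xi\le(s+\xi)(1+y_t)$. ∎

**Lemma B.4** (Typical samples). *Let $|X|\le Y$ be functions of one sample, with values $X_i,Y_i$ on the clean data. Suppose that $b\ge32\alpha$, $\tau\ge\hat G$, $\tau>0$ and $\mathbb E\min\{Y/\tau,Y^2/\tau^2\}\le b/64$. The following holds always in the finite-sum setting, and with probability at least $1-5e^{-nb/64}$ in the statistical setting. For every $B$ with $|B|\le\alpha n$, the set $I=\{i\notin B:Y_i\le\tau\}$ satisfies*
$$\sum_{i\notin B}\log\Big(1+\frac{Y_i^2}{\tau^2}\Big)+|B|\log\Big(1+\frac{G^2}{\tau^2}\Big)\le\frac{nb}8,\qquad n-|I|\le\frac{nb}8,\qquad\sum_{i\in I}Y_i^2\le nb\tau^2,$$
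$$\Big|\frac1n\sum_{i\in I}X_i-\mathbb EX\Big|\le2b\tau,\qquad\Big|\frac1n\sum_{i\in I}|X_i|-\mathbb E|X|\Big|\le2b\tau .$$

*Proof.* We have $\sqrt{1+y^2}\le1+\min\{y,y^2\}$. Markov's inequality for $\prod_i(1+Y_i^2/\tau^2)^{1/2}$ therefore gives
$$\sum_i\log(1+Y_i^2/\tau^2)\le nb/16, \tag{4}$$
except with probability $e^{-nb/64}$. In the finite-sum setting, (4) follows directly from the same pointwise inequality.

The variable $X\mathbf 1\{Y\le\tau\}$ is bounded by $\tau$. Its variance is at most $b\tau^2/64$, and its mean is within $b\tau/64$ of $\mathbb EX$. By Bernstein's inequality, its sample average is within $b\tau/2$ of its mean, except with probability $2e^{-nb/3}$. In the finite-sum setting the two coincide. The same applies to $|X|$. Deleting $B$ changes either average by at most $\alpha\tau$, which proves the last two claims.

For $\alpha>0$ we have $\log(1+G^2/\tau^2)\le\frac b{32\alpha}+\log2\le\frac b{16\alpha}$. With (4), this proves the first claim. The other two follow from (4), from $\log(1+y^2)\ge\min\{1,y^2\}\log2$, and from $\frac1{16\log2}+\frac1{32}<\frac18$. ∎

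### B.2 The grid and the local scales

By Lemma B.1(ii), epoch $k$ moves each coordinate by at most $r_k=2n\eta_k/\sqrt b$. Hence $\|w_k-w_1\|_\infty\le2kr_k$. Let $x_k$ be a point nearest to $w_k$ in the deterministic grid
$$\mathcal N_k=w_1+r_k\{-2k,\dots,2k\}^d .$$
All iterates of epochs $k$ and $k+1$, and the point $x_{k+1}$, lie within distance $R_k=3\sqrt d\,r_k$ of $x_k$. The condition on $\eta_1$ gives
$$dDL_1R_k\le6c\,b^{3/2}\le1. \tag{5}$$

For $x\in\mathcal N_k$ and $l\in[d]$, define
$$e=R_k(L_0+L_1S(x)),\qquad\zeta=\hat G+e/b,\qquad s=8\big(S_l(x)+\sqrt b\,\zeta\big),\qquad\tau=s/\sqrt b, \tag{6}$$
$$X=\partial_lf(x),\qquad Y=|X|+R_k(L_0+L_1\|\nabla f(x)\|)/\sqrt b .$$
Minkowski's inequality gives $\mathbb EY^2\le s^2/64=b\tau^2/64$, so Lemma B.4 applies.

There are at most $dT(5T)^d$ triples $(k,x,l)$ with $k\le T$. By the hypothesis on $nb$, the lemma's conclusions hold for all of them with probability at least $1-\delta$, and always in the finite-sum setting. We fix such a sample, the set $B$, and any randomness of the adversary.

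Write $e_k,\zeta_k,s_k,\tau_k$ for the values in (6) at $x=x_k$. When a clean index $i$ is visited in epoch $k$ or $k+1$, Assumption 3.1 gives $|g_t|\le Y_i$ and $|g_t-X_i|\le\sqrt b\,Y_i$. Hence each of these two epochs satisfies
$$\sum_t\log(1+bg_t^2/s_k^2)\le nb/8. \tag{7}$$

Assumption 3.1 also gives, for $\|x-y\|\le R_1$,
$$\max\big\{\|\nabla F(y)-\nabla F(x)\|,\ |S_l(y)-S_l(x)|\big\}\le(L_0+L_1S(x))\|x-y\|. \tag{8}$$
Take $x=x_{k+1}$ and $y=x_k$, and use $R_k\le\sqrt2R_{k+1}$. This gives $S_l(x_k)\le S_l(x_{k+1})+\sqrt2e_{k+1}$. By (5) we then have $e_k\le3e_{k+1}$, so $s_k\le5s_{k+1}$.

We claim that, for every $k\le T$,
$$\log(1+v/s_k^2)\le nb/4\quad\text{at the end of epoch }k. \tag{9}$$
At the start of epoch $k$ we have $v/s_k^2\le25e^{nb/4}\le e^{nb}$, by induction or because $v=0$. Lemma B.3 and (7) then bound the left side of (9) by $\log2+nb/8\le nb/4$.

### B.3 The drift over one epoch

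Fix $k\le T$ and $l$, and let $\mathbb E_k$ condition on the run before epoch $k$. Number the steps of epoch $k$ as $-n+1,\dots,0$ and those of epoch $k+1$ as $1,\dots,n$. Put
$$s=s_k,\qquad\mu=\partial_lF(x_k),\qquad A=A_l(x_k),\qquad\lambda=\max\{A/12,\xi\},\qquad U=\sum_{t=1}^nm_th_t .$$
Thus coordinate $l$ of $w_{k+2}-w_{k+1}$ equals $-\eta_{k+1}U$.

**Lemma B.5.** *If $\lambda\ge\sqrt b\,s$, then there is $H\ge n/(2(s+\xi))$ such that*
$$|\mathbb E_kU-\mu H|\le Cn\sqrt b\,(1+s/\lambda).$$

*Proof.* Let $p_t=\min\{h_t,1/\lambda\}$ and $H=\mathbb E_k\sum_{t=0}^{n-1}p_t$. Since $\lambda\le s+\xi$, the lower bound on $H$ follows from Lemma B.3, (7) and (9). Let $I$ be the set in Lemma B.4 and $i(t)$ the index visited at step $t$. Note that $b\tau_k=\sqrt b\,s$, $\sum_IY_i^2\le ns^2$ and $\sum_IY_i\le ns$.

*Step 1: replacing $h_t$ by $p_t$.* If $\lambda=\xi$, they are equal. Otherwise $A=12\lambda\ge12\sqrt b\,s$. Put $a_i=(|X_i|-\sqrt b\,Y_i)_+\mathbf 1\{i\in I\}$. Then $|g_t|\ge a_{i(t)}$ in both epochs, and
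$$\frac1n\sum_ia_i\ge A-3\sqrt b\,s\ge\frac A2,\qquad\frac1n\sum_ia_i^2\le s^2 .$$
Let $\bar a_t$ be the average of $a_{i(j)}$ over the last $N=\lfloor1/b\rfloor\le n$ steps up to $t$. Then $v_t\ge bN\beta_2^{N-1}\bar a_t^2\ge\bar a_t^2/9$.

The terms of $\bar a_t$ are nonpositively correlated within an epoch and independent across epochs. Its variance is therefore at most $2bs^2$. By Chebyshev's inequality, for $1\le t\le n$,
$$\mathbb P_k(h_t\ne p_t)\le\mathbb P_k(\bar a_t<A/4)\le32bs^2/A^2\le bs^2/\lambda^2 .$$

Next, $v_0\ge b\beta_2^n\sum_ia_i^2\ge e^{-2nb}bs^2$. Lemma B.3, (7) and (9) give $v_n\le e^{nb/4}s^2$. Since $\log(1/b)\le\log n\le nb$, Lemma B.1(iii) yields $\sum(m_th_t)^2\le Cn$. By Cauchy–Schwarz,
$$\mathbb E_k\sum_t|m_t|(h_t-p_t)\le Cn\sqrt b\,s/\lambda .$$

*Step 2: removing the momentum and the outliers.* Apply Lemma B.2 with $p_*=1/\lambda$, $O=\{t:i(t)\notin I\}$ and $u_t=X_{i(t)}\mathbf 1\{i(t)\in I\}$. Here $|O|\le nb/8$ and $\sum_{t\notin O}|g_t-u_t|\le n\sqrt b\,s$. Since $nb\ge1$,
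$$\Big|\sum_t(m_tp_t-u_tp_{t-1})\Big|\le Cn\sqrt b\,(1+s/\lambda).$$

*Step 3: averaging over the shuffle.* Let $\bar u=\frac1n\sum_IX_i$, so that $|\bar u-\mu|\le2\sqrt b\,s$. The factor $p_{t-1}\le1/\lambda$ is known before step $t$. The conditional mean of $u_t$ is an average over the $n-t+1$ unvisited indices, which form a uniform random subset. Its mean squared distance from $\bar u$ is at most $s^2/(n-t+1)$. Hence
$$\Big|\mathbb E_k\sum_tu_tp_{t-1}-\mu H\Big|\le\frac{2\sqrt n\,s+2n\sqrt b\,s}{\lambda}\le\frac{4n\sqrt b\,s}{\lambda}.$$
Adding the three steps proves the lemma. ∎

### B.4 Completing the proof

We first show that every coordinate satisfies
$$\frac{\mu\,\mathbb E_kU}{n}\ge\frac{\mu^2}{2(s+\xi)}-C_1\rho|\mu|-3\zeta_k, \tag{10}$$
where $C_1$ depends only on $\beta_1$.

- Suppose that $S_l(x_k)\ge\sqrt b\,\zeta_k$. Then $s\le16S_l(x_k)$, and Assumption 3.3 gives $\lambda\ge(A+\xi)/13\ge\kappa s/208\ge\sqrt b\,s$. Lemma B.5 yields (10).
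- Otherwise $|\mu|\le\sqrt b\,\zeta_k$. Then $|\mu U|\le2n\zeta_k$ by Lemma B.1(ii), and $\mu^2/(2(s+\xi))\le\zeta_k$. Again (10) holds.

Apply $\mu^2/(2y)\ge a|\mu|-a^2y/2$ with $a=(C_1+2)\rho$ and $y=s+\xi$. We obtain
$$\mu\,\mathbb E_kU/n\ge2\rho|\mu|-C\rho^2(s+\xi)-3\zeta_k. \tag{11}$$

By (8), $F(w_{k+2})-F(w_{k+1})$ exceeds $\langle\nabla F(x_k),w_{k+2}-w_{k+1}\rangle$ by at most $e_k\sqrt d\,r_{k+1}\le2n\eta_{k+1}d\zeta_k$. Put $\Gamma_k=\|\nabla F(x_k)\|_1$. Summing (11) over $l$ and using Assumption 3.2 gives
$$\frac{\mathbb E_k[F(w_{k+1})-F(w_{k+2})]}{n\eta_{k+1}}\ge2\rho\Gamma_k-C\rho^2(\sigma+d\xi+D\Gamma_k)-Cd\zeta_k .$$
By (5) and Assumption 3.2, $d\zeta_k\le d\hat G+dR_kL/b+6c\rho\Gamma_k$. Since $D\rho\le c$, a small enough $c$ gives
$$\rho\Gamma_k\le\frac{\mathbb E_k[F(w_{k+1})-F(w_{k+2})]}{n\eta_{k+1}}+C\rho^2(\sigma+d\xi)+Cd\hat G+\frac{CdR_kL}{b}. \tag{12}$$

Next we bound the effect of the first epoch. Let $M=\|\nabla F(w_1)\|$. By (5) and (8), every $y$ with $\|y-w_1\|\le R_1$ satisfies
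$$F(y)\le F(w_1)+\langle\nabla F(w_1),y-w_1\rangle+\tfrac12(LR_1^2+R_1M).$$
Moving a distance $R_1$ against the gradient shows that $R_1M\le2\Delta+LR_1^2$. Taking $y=w_2$ then gives $F(w_2)-\inf F\le4\Delta+2LR_1^2$.

Finally, (5) and (8) give $\|\nabla F(w_k)\|_1\le2\Gamma_k+\sqrt d\,R_kL$. Multiply (12) by $\eta_{k+1}$, take expectations and sum over $k\le T$. The bound (2) follows from
$$\eta_{k+1}\ge\frac{\eta_k}{\sqrt2},\qquad\sum_{k\le T}\eta_k\ge\eta_1\sqrt T,\qquad\sum_{k\le T}\eta_kR_k\le Cn\eta_1^2\sqrt{d/b}\,\log(2T).\qquad∎$$

**Remark B.6.** Drop Assumption 3.3, and suppose instead that $\xi>0$ and all scales in (6) satisfy $s\le\xi e^{nb}$. Then Theorem 4.1 holds with $\rho=b^{1/4}$.

Indeed, if $\lambda\ge\sqrt b\,s$, then $|\mu|(1+s/\lambda)\le13s$ and Lemma B.5 applies. Otherwise $|\mu|\le12\sqrt b\,s$, and $|U|\le Cn$ by Lemma B.1(iii). In both cases $\mu\mathbb E_kU/n\ge\mu^2/(2(s+\xi))-C\sqrt b\,s$. This implies (11) with $\rho=b^{1/4}$, and the rest of the proof is unchanged.

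## Appendix C. Proof of Theorem 4.3

Translate so that $\mu=0$, and put $\tau=\max\{\sigma(64/b)^{1/p},\hat G\}$. Since $\min\{y,y^2\}\le y^p$, Lemma B.4 applies with $X=z$ and $Y=|z|$. With probability at least $1-\delta$, every corrupted version of the sample has a set $I$, with $|z_i|\le\tau$ on $I$, such that
$$\sum_{i=1}^n\log\Big(1+\frac{z_i^2}{\tau^2}\Big)\le\frac{nb}8,\qquad n-|I|\le\frac{nb}8,\qquad\Big|\frac1n\sum_{i\in I}z_i\Big|\le2b\tau .$$
Fix such data and let $r=C_2(b\tau+\xi\sqrt b)$, with $C_2$ large. By symmetry it suffices to show that $\limsup w_k\le r$. Below, $\mathcal O(1)$ may depend on the data and the hyperparameters. It does not depend on the epoch, the shuffles or the block length $J$.

**Step 1: The run is bounded.** Each step has length at most $\ell=2\eta_1/\sqrt b$. Put $Z=\max_i|z_i|$. If the current point is $w\ge Z$, the updated momentum is at least $(1-\beta_1)(w-Z)-\ell/(1-\beta_1)$. So the step points downward once $w$ exceeds a constant. The symmetric statement also holds. Thus $w$, $m$ and $v$ are $\mathcal O(1)$.

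**Step 2: The drift at a frozen point.** Consider a block of $J$ epochs, with $N=nJ$ steps, that starts at a late epoch $k$ from a point $w\ge r$. Define the *frozen run* from the same state and the same shuffles by $g_t=w-z_{i(t)}$. Expectations are conditional on the starting state.

Put $u_t=g_t\mathbf 1\{i(t)\in I\}$. Then $|u_t|\le\tau+w$, and the average over an epoch satisfies
$$\bar u\ge(1-b/8)w-2b\tau\ge w/2 .$$
For large $k$, every epoch of the block, and the epoch before it, therefore contains a gradient of size at least $r/4$. So $v\ge b\beta_2^{2n}r^2/16$ throughout the block, in both the frozen and the actual run.

In the frozen run, let $U=\sum_{t=1}^Nm_th_t$ and $H=\sum_{t=1}^Nh_{t-1}$. With $s=\sqrt b\,\tau+4w$ we have
$$1+b(w-z)^2/s^2\le(1+b/8)(1+z^2/\tau^2)^2 .$$
Thus $\Lambda\le3Nb/8$ in Lemma B.3, and
$$H\ge\frac N{2(s+\xi)}-\mathcal O(1). \tag{13}$$

Now let $j$ and $t$ be steps of the same epoch. Let $h'_{t-1}$ be the value of $h_{t-1}$ after the indices at these two steps are swapped. The swap preserves the law of the shuffle, so
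$$\mathbb E\,u_jh_{t-1}=\mathbb E\,u_th'_{t-1},\qquad\mathbb Eh'_{t-1}=\mathbb Eh_{t-1}.$$
Moreover $v'_{t-1}\le v_{t-1}+bg_t^2\le v_t/\beta_2$, which gives $h'_{t-1}\ge h_t/(1+b)$. Together with Lemma B.1(i), this yields
$$|\mathbb E(u_t-u_j)h_{t-1}|\le2(\tau+w)\,\mathbb E(h_{t-1}-h'_{t-1})_+\le2(\tau+w)\,\mathbb E\Big[h_{t-1}-\frac{h_t}{1+b}\Big].$$
Average over $j$ and sum over $t$. The last brackets add up to at most $bH+h_0$, so
$$\mathbb E\sum_tu_th_{t-1}\ge\big(\bar u-2b(\tau+w)\big)\mathbb EH-\mathcal O(1).$$

Apply Lemma B.2 with $\lambda=0$ and $|O|\le Nb/8$, and use (13) to bound the resulting term $CN\sqrt b$. Since $w\ge r$ and $b\le c$, we get
$$\mathbb EU\ge\Big(\frac w2-C\big(b\tau+\sqrt b\,w+\sqrt b\,\xi\big)\Big)\mathbb EH-\mathcal O(1)\ge\frac{Nw}{8(s+\xi)}-\mathcal O(1).$$
The ratio $w/(s+\xi)$ is bounded away from zero for $w\ge r$. Hence we can fix $J$ so that $\mathbb EU\ge2$ for every such block.

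**Step 3: The actual run.** Split the run into blocks of $J$ epochs. Let $\omega_j$ and $\hat\eta_j\asymp j^{-1/2}$ be the iterate and the learning rate at the start of block $j$. Write $\omega_{j+1}=\omega_j-\hat\eta_jV_j$, where $|V_j|\le2N/\sqrt b$.

Suppose that $\omega_j\ge r$. Within the block, the actual and frozen gradients differ by $o(1)$, the learning rates are $(1+o(1))\hat\eta_j$, and $v$ is bounded away from zero. So $V_j=U+o(1)$ uniformly. For large $j$, the conditional mean of $V_j$ is therefore at least $1$.

Let $M_j=\mathbb E[V_j\mid\text{past}]-V_j$. These are bounded martingale differences. By Hoeffding's lemma there is $a>0$ such that, for each $j$,
$$\exp\Big(\frac a{\hat\eta_j}\sum_{i=j}^{j'}\hat\eta_i\big(M_i-\tfrac12\big)\Big),\qquad j'\ge j,$$
is a supermartingale. For $\varepsilon>0$, the probability that this sum ever exceeds $\varepsilon$ is thus at most $e^{-a\varepsilon/\hat\eta_j}$, which is summable in $j$. By the Borel–Cantelli lemma, almost surely all these sums are at most $\varepsilon$ once $j$ is large.

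On any late stretch with $\omega_j,\dots,\omega_{j'}\ge r$, we therefore have
$$\omega_{j'+1}\le\omega_j+\varepsilon-\tfrac12\sum_{i=j}^{j'}\hat\eta_i .$$
Since $\sum\hat\eta_i=\infty$, every such stretch ends. Each later stretch starts below $r+o(1)$ and so stays below $r+\varepsilon+o(1)$. The movement within a block tends to zero, and $\varepsilon$ is arbitrary. Hence $\limsup w_k\le r$.

The theorem follows because $b\tau\le64\sigma b^{1-1/p}+b\hat G$. ∎
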